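\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\scope}{\operatorname{sc}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{An Elementary Proof of the Three Costs\\ of Noisy-Loop Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy-loop laws on a square grid with $d$ edges are easy to learn and to
query, but have no small probabilistic circuits. Le (2026) proved that
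their minimax squared Hellinger risk from $N$ vectors is
$\Theta(\min\{1,dN^{-2/3}\})$, that exact queries take $O(d^{3/2})$
operations and one root, and that decomposable nonnegative circuits need
$\exp(\Theta(\sqrt d))$ nodes. We give a short, self-contained proof of
the whole theorem. Queries follow from Bayes' rule and one identity for
four boundary spins, with no determinant or separator theorem. A plug-in
spline attains the learning rate with no projection or optimization.
The circuit bound follows from the fact that every row of faces meets
every column, with no smoothing step. The conclusion is slightly
stronger: queries need no root, and the estimator does not need to know
the reliability bound.
\end{abstract}

\section{Introduction}
Suppose we know the posterior correlations of the spins around the edge
of a planar region, and one more sensor reports on two of them. Bayes'
rule expresses the new correlations through moments of four spins.
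Planarity expresses those moments through the correlations we already
have. A table of boundary correlations therefore suffices to absorb
evidence one sensor at a time (Section~\ref{sec:queries}).

This observation proves one part of the main theorem of \citet{le2026},
which bounds the costs of learning, querying and representing
\emph{noisy-loop laws} on a grid (Theorem~\ref{thm:main}). We prove all
three parts at the same level. The original proof imports the Kac--Ward
identity, the planar separator theorem, generalized nested dissection
and V\'egh's strongly polynomial algorithm for quadratic-cost flows.
Ours imports only the textbook facts listed in Section~\ref{sec:model},
and no lemma of \citet{le2026}. Table~\ref{tab:compare} compares the two.

\begin{table}[htbp]\centering\small
\begin{tabular}{@{}lp{0.40\linewidth}p{0.33\linewidth}@{}}\toprule
Claim & \citet{le2026} & This paper\\\midrule
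Queries & Kac--Ward determinant, planar separators, sparse factorization
of a Gram matrix & Bayes' rule and a four-spin identity, proved by a
sign flip\\[3pt]
Risk, upper bound & Clipped ratios, scalar and tensor projections,
nodal norm equivalence, a flow algorithm & One plug-in formula and
Hoeffding's inequality\\[3pt]
Risk, lower bound & A packing code and Fano's inequality &
Two-point tests and concavity\\[3pt]
Circuit size & Smoothing, singular values of conditional pairs,
a quadratic count of faces & Direct expansion, crossing strips and
$\sqrt{fg}\leq(f+g)/2$\\\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\noindent\emph{Related work.}
The closest work is \citet{le2026}, which contains the only earlier
proof we know. We keep several of its ideas and prove what we use of
them. For learning, these are corner blocks, cycle-moment ratios,
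coupling through shared spins and perturbations on disjoint faces. Our
calibration cycles are the longer ones from its weak-anchor experiment.
For circuits, we keep its affinity test on split faces and its row-by-row
upper bound, and we shorten its row-and-column argument.

The four-spin identity is due to \citet{gbk1978}; \citet{adtw2019}
derive it from random currents. \citet{lis2020} obtains it from a
correlation of two copies that vanishes for topological reasons, and
\citet{ehl2026} develop this through cluster flips. Our proof is that
argument stripped to four Ising spins. \citet{galashin2020} study how a
new boundary edge changes boundary correlations, and \citet{bravyi2014}
decode surface codes by updating a fermionic covariance matrix.
Recursive halving of a grid goes back to \citet{george1973}.
\citet{thomas2013} combine it with Pfaffian elimination on a dimer graph
to evaluate Ising partition functions in $O(d^{3/2})$ operations;
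\citet{loh2006} use star--triangle moves. Thus the query cost is known,
and our contribution there is the short derivation.

Balanced decompositions of circuits are standard
\citep{martens2014,bova2016}. Our statistical lower bound uses the
hypercube method of \citet{assouad1983}.

\section{The Model and the Three-Costs Theorem}\label{sec:model}
\noindent\emph{Notation and standard facts.}
Put $\KL(p\Vert q)=\int p\log(p/q)$, $\TV=\frac12\int|p-q|$,
$\Aff=\int\sqrt{pq}$ and $H^2=1-\Aff$. Densities and norms on cubes
refer to Lebesgue measure. We use four facts; for the first two see
\citet[Chapter~2]{tsybakov2009}.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $H$ and $\TV$ are metrics, $H^2\leq\TV\leq\sqrt{\KL/2}$, and
$2H^2\leq\KL(p\Vert q)\leq\int(p-q)^2/q$. Over independent components,
KL adds and affinity multiplies. Passing to a statistic cannot raise KL
or lower affinity.
\item A test between two equally likely laws errs with probability at
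least $(1-\TV)/2$.
\item An average of $N$ independent variables in $[-T,T]$ misses its
mean by more than $x$ with probability at most $2e^{-Nx^2/(2T^2)}$
\citep{hoeffding1963}.
\item Two paths in a closed disc meet if their endpoints alternate
around its boundary.
\end{enumerate}

\noindent\emph{The model.}
Let $E$ be the $d=2L(L-1)$ edges of the $L\times L$ vertex grid,
$L\geq4$. Vertices carry independent fair signs $S_v$, and an edge
$e=vw$ carries the bond $B_e=S_vS_w$. A \emph{channel} is a function
$h_e$ on $[0,1]$ with $\int h_e=0$ and $\sup|h_e|<1$. Conditionally on
$S$, each reading $U_e$ is drawn independently from the density
$1+B_eh_e$. The \emph{noisy-loop law} of $U$ is
\begin{equation}\label{eq:density}
 p_h(u)=\E\prod_{e\in E}\{1+B_eh_e(u_e)\}.
\end{equation}
With $\phi(u)=\sign(2u-1)$, the \emph{reliability} of $e$ is
$\eta_e=\int\phi h_e$.

\subsection{The Class, the Circuits and the Statement}
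\begin{definition}[Anchored class]
$\mathcal P_L(a,R,\kappa)$ consists of the laws~\eqref{eq:density} whose
channels are $R$-Lipschitz and satisfy $|h_e|\leq a$ and
$\eta_e\geq\kappa$. We write $\eta_*(a,R)$ for the reliability of
$h_*(u)=\max\{-a,\min\{a,R(u-\frac12)\}\}$.
\end{definition}

\begin{definition}[Circuits]\label{def:circuit}
Given $0<\alpha<1$, a \emph{circuit} is a finite acyclic network of
binary products and nonnegative weighted sums. Each leaf is any
nonnegative measurable function of a declared set of at most $\alpha d$
coordinates, its \emph{scope}. The scope $\scope(v)$ of an internal node
is the union of those of its children, and the two children of a product
have disjoint scopes (decomposability). The root has scope $E$ and
computes a probability density. The \emph{size} is the number of nodes.
\end{definition}

The children of a sum may have different scopes, so smoothness is not
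assumed. For a loss $D$, write
$\mathcal R_N(D)=\inf_{\widetilde p}\sup_p\E D(p,\widetilde p)$, where
$p$ ranges over $\mathcal P_L(a,R,\kappa)$ and $\widetilde p$ over
estimators based on $N$ independent vectors.

\begin{theorem}[Three costs; \citealp{le2026}]\label{thm:main}
Let $0<a<1$, $R>0$, $0<\kappa<\eta_*(a,R)$ and $0<\alpha<1$. The
following hold for $L\geq4$, with constants that depend on these four
parameters alone.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \emph{Learning.} $\mathcal R_N(H^2)=\Theta(\min\{1,dN^{-2/3}\})$
for $N\geq1$. For $N\geq d^{3/2}$, the minimax risk in either direction
of KL is $\Theta(dN^{-2/3})$. For $0<\delta<1/8$, the least $N$ with
$\mathcal R_N(\TV)\leq\delta$ lies in $[cd^{3/2},C\delta^{-3}d^{3/2}]$.
A linear-spline estimator of polynomial arithmetic cost attains all
these upper bounds.
\item \emph{Queries.} The likelihood of any factorized point, interval
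and missing-coordinate evidence can be computed from its local integrals
in $O(d^{3/2})$ exact arithmetic operations.
\item \emph{Representation.} Let $0<\delta<1$. For $L$ above a threshold
that may depend on $\delta$, and every $p\in\mathcal P_L(a,R,\kappa)$,
the smallest circuit $q$ with $\TV(p,q)\leq\delta$ has size
$\exp(\Theta(\sqrt d))$.
\end{enumerate}
\end{theorem}

The original statement gives $\kappa$ to the estimator and allows one
root per query; we need neither. As there, costs count exact real
operations, and the estimator may use comparisons and square roots.
Appendix~\ref{app:main} assembles the theorem from
Propositions~\ref{prop:queries}, \ref{prop:circuits}, \ref{prop:upper}
and~\ref{prop:lower}.

\subsection{Cycle Marginals}
Integrating out a reading deletes its factor from~\eqref{eq:density}.
In particular, vertex-disjoint edge sets have independent readings.
Let $F$ be the edge set of a cycle. Its bonds multiply to one, while the
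product over a nonempty proper subset is a fair sign. With
$\phi_F=\prod_{e\in F}\phi(U_e)$, this gives
\begin{equation}\label{eq:cycle}
 p_F(u_F)=1+\prod_{e\in F}h_e(u_e),\qquad
 \theta_F:=\E\phi_F=\prod_{e\in F}\eta_e .
\end{equation}
The readings on any proper subset of $F$ are uniform. We use $\phi_F$
for arbitrary edge sets, and call a unit square of the grid a \emph{face}.

\subsection{Evidence Queries Need Only Boundary Correlations}\label{sec:queries}
Evidence on $e$ turns its factor in~\eqref{eq:density} into
$\ell_e(1+t_eB_e)$ with $|t_e|<1$. The pair $(\ell_e,t_e)$ equals $(1,0)$
for a missing reading, $(1,h_e(u_e))$ for a point, and
$(|I|,|I|^{-1}\int_Ih_e)$ for an interval $I$. These are the local
integrals; for splines they are integrals of piecewise polynomials. The
likelihood is
\begin{equation}\label{eq:evidence}
 Z\prod_e\ell_e,\qquad\text{where}\quad Z=\E\prod_e(1+t_eB_e).
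\end{equation}
On any graph with weights $|t_e|<1$, define $Z$ in this way and let
$\avg f=Z^{-1}\E[f\prod_e(1+t_eB_e)]$ be the posterior mean. Put
$m_{vw}=\avg{S_vS_w}$. By Bayes' rule, inserting an edge $xy$ of weight
$t$ changes these quantities to
\begin{equation}\label{eq:bayes}
 Z'=Z(1+tm_{xy}),\qquad
 m'_{vw}=\frac{m_{vw}+t\avg{S_vS_wS_xS_y}}{1+tm_{xy}} .
\end{equation}
The denominator is positive. If two of $v,w,x,y$ coincide, the four-spin
term is a pair correlation. The next lemma handles the other case.

\begin{lemma}[Four boundary spins; \citealp{gbk1978}]\label{lem:four}
Draw a graph with weights $|t_e|<1$ in a closed disc, without crossings.
If distinct vertices $1,2,3,4$ lie on the boundary in this cyclic order,
then
\[
 \avg{S_1S_2S_3S_4}=m_{12}m_{34}-m_{13}m_{24}+m_{14}m_{23}.
\]
\end{lemma}

\begin{proposition}[Root-free queries]\label{prop:queries}
On the $L\times L$ grid with weights $|t_e|<1$, computing $Z$ takes
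$O(L^3)$ additions, subtractions, multiplications and divisions.
\end{proposition}

Joining two rectangles of side $O(n)$ takes $O(n)$ insertions, each of
which updates $O(n^2)$ correlations. Repeated halving gives the bound
(Appendix~\ref{app:queries}).

\section{Circuit Size from Crossing Strips}\label{sec:circuits}
Put $\zeta=\min\{1/3,1-\alpha\}$. A partition $E_1\mid E_2$ of $E$ is
\emph{balanced} if each part has at least $\zeta d$ edges. A
\emph{balanced product} is a density $f(u_{E_1})g(u_{E_2})$ across such
a partition. A small circuit mixes few balanced products, and each of
them is far from the target.

\begin{lemma}[Balanced mixture]\label{lem:mixture}
A circuit of size $M$ computes a convex combination of at most $M^2$
balanced products.
\end{lemma}

\begin{lemma}[Overlap with one product]\label{lem:overlap}
If $p\in\mathcal P_L(a,R,\kappa)$ and $r$ is a balanced product, then
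$\Aff(p,r)\leq\exp(-\zeta\kappa^8L/32)$.
\end{lemma}

A row of faces inside $E_1$ cannot cross a column of faces inside $E_2$.
This forces order $L$ disjoint faces to meet both parts, and each such
face reduces the affinity by a constant factor
(Appendix~\ref{app:circuits}).

\begin{proposition}[Circuit size]\label{prop:circuits}
Let $p\in\mathcal P_L(a,R,\kappa)$. Every circuit $q$ with
$\TV(p,q)\leq\delta$ has size at least
$(1-\delta)\exp(\zeta\kappa^8L/32)$. If $\alpha d\geq1$, a circuit of
size $O(d4^L)$ computes $p$ exactly.
\end{proposition}

\section{Plug-In Learning}\label{sec:learning}
We write the law as a smooth function of a few local moments and
regressions, then substitute estimates for them.

\subsection{One Formula for Every Block}
The two edges at a corner of the grid form a \emph{block}, and every
other edge is a block by itself. Put $h_A(u_A)=\prod_{e\in A}h_e(u_e)$
and $B_A=\prod_{e\in A}B_e$. Averaging~\eqref{eq:density} over the four
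corner spins gives
\begin{equation}\label{eq:blocks}
 p_h(u)=\E\prod_A\{1+B_Ah_A(u_A)\}.
\end{equation}

\begin{lemma}[Shared spins]\label{lem:coupling}
If $p_h,p_{h'}$ are noisy-loop laws and $|h'_A|\leq a'<1$ for all
blocks, then
$\KL(p_h\Vert p_{h'})\leq(1-a')^{-1}\sum_A\|h_A-h'_A\|_2^2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:blocks}, both laws mix product densities over the same
spins. Revealing the spins cannot lower KL. Given the spins, block $A$
contributes at most $\int(h_A-h'_A)^2/(1+B_Ah'_A)$.
\end{proof}

For each block $A$, fix a face $F\supseteq A$. If $A$ is an interior
edge, let $F'$ be its other face. Otherwise the faces that share a vertex
with $F$, including $F$, form a $2\times3$ rectangle, or a $2\times2$
square at a corner; let $F'$ be its perimeter. In all cases
$F\cap F'=A$, the symmetric difference $F''=F\triangle F'$ is a cycle,
and the three cycles have length at most $12$. By~\eqref{eq:cycle},
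\[
 \frac{\theta_F\theta_{F'}}{\theta_{F''}}=\prod_{e\in A}\eta_e^2,\qquad
 g_e(u):=\E[\phi_{F\setminus\{e\}}\mid U_e=u]
 =\frac{\theta_F}{\eta_e}h_e(u)\quad(e\in A).
\]
Every law in the class therefore satisfies
\begin{equation}\label{eq:formula}
 h_A(u_A)=\sqrt{\frac{\theta_F\theta_{F'}}{\theta_{F''}}}\;
 \prod_{e\in A}\frac{g_e(u_e)}{\theta_F}.
\end{equation}

\subsection{A Spline Estimator without Projections}\label{sec:estimator}
Put $K=\lceil N^{1/3}\rceil$ and $\bar a=(1+a)/2$. On $[0,1]$, define
hat functions and a kernel by
\[
 b_j(u)=\max\{0,1-|Ku-j|\},\qquad
 Q(u,v)=\sum_{j=0}^K\frac{b_j(u)b_j(v)}{\int_0^1b_j}.
\]
The hats sum to one and have integrals at least $1/(2K)$. Hence $Q$ is
symmetric, and $Q(u,\cdot)$ is a probability density bounded by $2K$ and
supported within $2/K$ of $u$. Given $U^{(1)},\dots,U^{(N)}$, we treat
each block as follows.
\begin{enumerate}
\setlength{\itemsep}{0pt}
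\item Estimate $\theta_F,\theta_{F'},\theta_{F''}$ by sample means, and
$g_e$, for $e\in A$, by
\begin{equation}\label{eq:ghat}
 \widehat g_e(u)=\frac1N\sum_{i=1}^N
 \{Q(u,U_e^{(i)})-1\}\,\phi_{F\setminus\{e\}}(U^{(i)}).
\end{equation}
\item Substitute these into~\eqref{eq:formula} to obtain $\widehat h_A$.
If one of the three sample means is not positive, or the result has
supremum norm above $\bar a$, set $\widehat h_A=0$ instead.
\end{enumerate}
Each $\widehat g_e$ is a linear spline with integral zero. At a corner,
we split $\widehat h_A$ into two factors of equal supremum norm, at most
$\sqrt{\bar a}$. The fit $\widehat p$ is thus a noisy-loop law with
spline channels, and Proposition~\ref{prop:queries} applies to it.
A reading meets at most two hats, and suprema are attained at knots, so
the fit costs $O(dN\log(K+1))$ operations.

\begin{proposition}[Risk of the plug-in]\label{prop:upper}
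For $p\in\mathcal P_L(a,R,\kappa)$ and $N\geq1$, both
$\E\KL(p\Vert\widehat p)$ and $\E\KL(\widehat p\Vert p)$ are at most
$CdN^{-2/3}$.
\end{proposition}

The gap between $a$ and $\bar a$ replaces the projections. A block is
discarded with probability $e^{-\Omega(N^{1/3})}$, too rarely to affect
the rate (Appendix~\ref{app:upper}).

\subsection{Matching Lower Bounds}
\begin{proposition}[Minimax lower bounds]\label{prop:lower}
If $0<\kappa<\eta_*(a,R)$, there is $c=c(a,R,\kappa)>0$ such that, for
$N\geq1$,
\[
 \mathcal R_N(H^2)\geq\tfrac3{32}\Delta,\qquad
 \mathcal R_N(\TV)\geq\tfrac3{16}\Delta,\qquad
 \Delta=1-\exp(-cdN^{-2/3}).
\]
\end{proposition}

These losses saturate at one, so they do not add over perturbations.
They do dominate a concave function of Hamming distance, and hence its
chord. This lets us test one bit at a time (Appendix~\ref{app:lower}).

\section{Discussion}
Each cost comes from a small piece of the grid. Four boundary spins close
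the query recursion, two crossing strips split a face, and two cycles
identify a block.

We have reproved the three-costs theorem only. The longer arguments of
\citet{le2026} also cover queries on other planar graphs, dependent
spins, KL approximation and masked prediction. We have not optimized
constants. Our circuit exponent is linear in $\zeta$, whereas the
original has $\sqrt\zeta$. Our estimator divides by moments as small as
$\kappa^{12}$, so we claim no advantage at practical sample sizes. Its
risk constant depends on $\kappa$, and the question of an efficient
estimator with a rate uniform in $\kappa$ is not addressed here.

\appendix
\section{Query Proofs and the Proof of Theorem~\ref{thm:main}}\label{app:queries}
Flipping all spins preserves the posterior, so every product of an odd
number of spins has mean zero. Both query proofs use this.

\subsection{Proof of Lemma~\ref{lem:four}}
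\begin{proof}
Draw $S,S'$ independently from the posterior and put
\[
 W=(S_1+S'_1)(S_2-S'_2)(S_3+S'_3)(S_4-S'_4).
\]
Expanding shows that the mean of $W$ is
$2\{\avg{S_1S_2S_3S_4}-m_{12}m_{34}+m_{13}m_{24}-m_{14}m_{23}\}$.
We show that it vanishes conditionally on all the signs $\tau_v=S_vS'_v$.

We have $W=0$ unless $(\tau_1,\tau_2,\tau_3,\tau_4)=(1,-1,1,-1)$, and in
that case $W=16S_1S_2S_3S_4$. Given $\tau$, the law of $S$ is
proportional to
\[
 \prod_{e=vw}(1+t_eS_vS_w)(1+t_e\tau_v\tau_wS_vS_w).
\]
An edge with $\tau_v\ne\tau_w$ contributes the constant $1-t_e^2$.
Delete all such edges. Flipping $S$ on one component of the remaining
graph then preserves the conditional law.

Since $\tau$ is constant on components, no component meets both
$\{1,3\}$ and $\{2,4\}$. A path from $1$ to $3$ would share a vertex with
a path from $2$ to $4$, so one of these pairs is disconnected. Some
component therefore contains exactly one of the four vertices, and
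flipping it reverses the sign of $W$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:queries}}
\begin{proof}
The \emph{table} of a rectangular subgrid lists its $Z$ and its $m_{vw}$
for all perimeter vertices $v,w$, computed with its own edges only.

Consider two adjacent rectangles, each with $n\geq2$ rows and between
$2$ and $n$ columns. Let $x_1y_1,\dots,x_ny_n$ be the edges between them,
from top to bottom. Before these edges are inserted, the halves are
independent. Their values of $Z$ multiply and their cross-correlations
vanish, so the two tables give all correlations on the two perimeters.

Insert the edges in order. Let $P_i$ consist of the two filled rectangles
and the part of the gap between them from row $1$ to row $\max\{i,2\}$.
This is a rectangle with a notch, possibly empty, cut from below. It is
therefore a closed topological disc, and it contains the graph present
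at step $i$. The vertices on its boundary are those of the two
perimeters, except $x_j,y_j$ for $1<j<i$. They include $x_i,y_i$ and all
boundary vertices of later discs.

If we know the correlations on the boundary of $P_i$ before step $i$,
then~\eqref{eq:bayes} and Lemma~\ref{lem:four} update $Z$ and each of
these $O(n^2)$ correlations in $O(1)$ operations. Since $P_n$ is the
joined rectangle, we obtain its table in $O(n^3)$ operations. The same
procedure applies with rows and columns exchanged.

Pad the grid with edges of weight zero until its side is a power of two.
This preserves $Z$ and at most doubles $L$. The table of a $2\times2$
grid takes constant time. Three joins combine four squares of side $n$
into one of side $2n$. The cost satisfies $T(2n)\leq4T(n)+O(n^3)$, so it
is $O(L^3)$.
\end{proof}

\subsection{Proof of the Three-Costs Theorem}\label{app:main}
\begin{proof}
Proposition~\ref{prop:upper} and $H^2\leq\min\{1,\KL/2\}$ give the KL and
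Hellinger upper bounds. With $\TV\leq\sqrt{\KL/2}$ and Jensen's
inequality, the same proposition gives $\E\TV\leq\delta$ once
$N\geq(Cd/2)^{3/2}\delta^{-3}$. In Proposition~\ref{prop:lower},
$\Delta\geq(1-e^{-c})\min\{1,dN^{-2/3}\}$. This gives the Hellinger lower
bound and, since $\KL\geq2H^2$, both KL lower bounds for $N\geq d^{3/2}$.
If $N\leq(cd/\log3)^{3/2}$, then $\Delta\geq2/3$ and
$\mathcal R_N(\TV)\geq1/8$. Section~\ref{sec:estimator} gives the cost
of the estimator, which completes item~1. Since $d=\Theta(L^2)$, item~2
follows from~\eqref{eq:evidence} and Proposition~\ref{prop:queries}, and
item~3 from Proposition~\ref{prop:circuits}.
\end{proof}

\section{Learning Proofs}
Throughout, $K=\lceil N^{1/3}\rceil$, so $N^{1/3}\leq K\leq2N^{1/3}$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\begin{proof}
True and fitted blocks are bounded by $\bar a$. By
Lemma~\ref{lem:coupling}, it suffices to show
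$\E\|\widehat h_A-h_A\|_2^2=O(N^{-2/3})$ for each block.

\emph{The inputs.} Each of the three sample means has mean-squared error
at most $1/N$. The function $g_e$ is centered, $R$-Lipschitz and bounded
by one, and $U_e$ is uniform. Thus
$\E\widehat g_e(u)=\int Q(u,v)g_e(v)\,dv$ is within $2R/K$ of $g_e(u)$.
The summands in~\eqref{eq:ghat} lie in $[-2K,2K]$ and have second moment
$\int Q(u,v)^2dv-1\leq2K$. For every $u$, therefore,
\[
 \E\{\widehat g_e(u)-g_e(u)\}^2\leq\frac{4R^2}{K^2}+\frac{2K}N .
\]

\emph{The formula.} The right side of~\eqref{eq:formula} is a smooth
function of three moments and $|A|\leq2$ regression values on the box
$[\kappa^{12}/2,2]^3\times[-2,2]^{|A|}$. Let $\Lambda=\Lambda(\kappa)$ be
a Lipschitz constant there for the maximum norm, and put
$\varepsilon=\min\{\kappa^{12}/2,(\bar a-a)/\Lambda\}$. We may assume
$2R/K\leq\varepsilon/2$. Otherwise $N$ is bounded by a constant, and
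$|\widehat h_A-h_A|\leq2$ suffices.

Call the sample \emph{good} if the three sample means and the knot values
of $\widehat g_e$, $e\in A$, are all within $\varepsilon/2$ of their
expectations. By Hoeffding's inequality,
\[
 \Pr(\text{not good})\leq2(2K+5)e^{-N\varepsilon^2/(32K^2)}=O(N^{-2/3}).
\]
The function $\widehat g_e-\E\widehat g_e$ is linear between knots, so on
a good sample every input is within $\varepsilon$ of its true value,
uniformly in $u_A$. True moments lie in $[\kappa^{12},1]$, so the
estimated inputs lie in the box. The plug-in is then bounded by
$a+\Lambda\varepsilon\leq\bar a$ and is kept. Hence
\[
 \E\|\widehat h_A-h_A\|_2^2\leq
 \Lambda^2\Bigl(\frac3N+\frac{8R^2}{K^2}+\frac{4K}N\Bigr)
 +4\Pr(\text{not good})=O(N^{-2/3}).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
\emph{A cube of laws.} Put $\lambda=\kappa/\eta_*(a,R)<1$ and
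$h_0=\lambda h_*$. This channel has reliability $\kappa$, so
$\|h_0\|_2\geq\kappa$. Fix $\varepsilon>0$ with
$\varepsilon\leq(1-\lambda)\min\{a,R/(4\pi)\}$ and
$\varepsilon^2\leq(1-a)/2$. For $1\leq j\leq K$, let
\[
 \psi_j(u)=\frac\varepsilon K\sin(4\pi Ku)\,
 \mathbf 1\Bigl\{\frac{j-1}{2K}\leq u\leq\frac j{2K}\Bigr\}.
\]
Then $\int\psi_j=\int\phi\psi_j=0$ and
$\|\psi_j\|_2^2=\varepsilon^2/(4K^3)$. Choose
$n=\lfloor L/2\rfloor^2\geq d/10$ vertex-disjoint faces. For
$\sigma\in\{0,1\}^{n\times K}$, give one fixed edge of face $i$ the
channel $h_0+\sum_j\sigma_{ij}\psi_j$, and give all other edges $h_0$.
By the choice of $\varepsilon$, the resulting law $p_\sigma$ lies in
$\mathcal P_L(a,R,\kappa)$.

\emph{Each bit is hard to test.} If $\sigma,\sigma'$ differ in one bit,
one block changes, by at most $\|\psi_j\|_2$ in norm. By
Lemma~\ref{lem:coupling}, the laws of $N$ vectors have KL at most
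$N\varepsilon^2/\{4(1-a)K^3\}\leq1/8$, and hence TV at most $1/4$. Draw
$\sigma$ uniformly. Conditioning on the other bits shows that any
estimate $\widehat\sigma$ misses each bit with probability at least
$3/8$. Its Hamming distance $\rho$ from $\sigma$ thus satisfies
$\E\rho(\sigma,\widehat\sigma)\geq3nK/8$.

\emph{Each wrong bit has a cost.} By~\eqref{eq:cycle}, face densities are
at most $2$, and two such densities satisfy
$H^2(f,f')\geq\|f-f'\|_2^2/16$. If $\sigma,\sigma'$ differ in $\rho_i$
bits on face $i$, its two marginals therefore have
$H^2\geq c_0\rho_i/K^3$, with $c_0=\kappa^6\varepsilon^2/64$. The faces
are independent, so their affinities multiply. Put $c=c_0/40$. Concavity
in $\rho=\rho(\sigma,\sigma')\in[0,nK]$ gives
\[
 \TV(p_\sigma,p_{\sigma'})\geq H^2(p_\sigma,p_{\sigma'})
 \geq1-e^{-c_0\rho/K^3}
 \geq\frac\rho{nK}\bigl(1-e^{-c_0n/K^2}\bigr)\geq\frac\rho{nK}\Delta .
\]

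Given an estimator $\widetilde p$, let $p_{\widehat\sigma}$ be a nearest
law of the cube in the metric $H$. Then
$H(p_\sigma,p_{\widehat\sigma})\leq2H(p_\sigma,\widetilde p)$, so
$\E H^2(p_\sigma,\widetilde p)\geq\frac14\cdot\frac38\Delta$. Choosing a
nearest law in TV instead gives
$\E\TV(p_\sigma,\widetilde p)\geq\frac12\cdot\frac38\Delta$.
\end{proof}

\section{Representation Proofs}\label{app:circuits}
\subsection{Proof of Lemma~\ref{lem:mixture}}
\begin{proof}
Call a node \emph{large} if its scope has more than $(1-\zeta)d$
coordinates. The root is large and no leaf is. Expand the circuit from
the root: at a large sum, branch to every child; at a large product,
move to a fixed child of largest scope and keep its sibling as a factor.
Stop at the first node that is not large. This writes the density as a
sum over paths.

Group the paths by their last step $w\to v$, which gives at most $M^2$
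groups. A group sums to $q_vg$, where $q_v$ is the function at $v$ and
$g\geq0$ collects the weights and siblings. By decomposability, siblings
collected before reaching a node have scopes disjoint from its scope.

If $w$ is a product, take $E_1=\scope(v)$. Its size exceeds
$(1-\zeta)d/2\geq\zeta d$ and is at most $(1-\zeta)d$. If $w$ is a sum,
then $g$ involves no coordinate of $\scope(w)$. In that case take any
$E_1$ with $\scope(v)\subseteq E_1\subseteq\scope(w)$ and
$|E_1|=\lfloor(1-\zeta)d\rfloor\geq d/3$. In both cases
$E_1\mid E\setminus E_1$ is balanced, $q_v$ depends only on the first
part, and $g$ only on the second. The integrals of the groups sum to one.
Discard the groups of integral zero and normalize the others.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
\emph{Split faces.} Let $r$ be a product across the balanced partition
$E_1\mid E_2$, and call an edge set \emph{split} if it meets both parts.
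A \emph{strip} is the edge set of one row or one column of faces; it has
fewer than $3L$ edges. Every row strip shares a face with every column
strip, so there cannot be both a row strip inside $E_1$ and a column
strip inside $E_2$. Hence all row strips that meet $E_1$ are split, or
all column strips that meet $E_2$ are split. Strips of one direction
cover $E$, so at least $\zeta d/(3L)\geq\zeta L/2$ parallel strips are
split.

Consecutive faces of a strip share an edge, so a split strip contains a
split face. Keeping either the odd-numbered or the even-numbered strips,
we obtain vertex-disjoint split faces $F_1,\dots,F_k$ with
$k\geq\zeta L/4$.

\emph{Affinity.} Put $X_j=\phi_{F_j\cap E_1}$, $Y_j=\phi_{F_j\cap E_2}$
and $\theta_j=\theta_{F_j}\geq\kappa^4$. Under $p$, the pairs are
independent, and by~\eqref{eq:cycle} each consists of fair signs with
correlation $\theta_j$. Their law is
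$P(x,y)=\prod_j(1+\theta_jx_jy_j)/4$. Every row and every column of the
matrix $(\sqrt{P(x,y)})$ has the same sum,
\[
 s=\prod_{j=1}^k\frac{\sqrt{1+\theta_j}+\sqrt{1-\theta_j}}2
 \leq\prod_{j=1}^k\Bigl(1-\frac{\theta_j^2}4\Bigr)^{1/2}
 \leq e^{-k\kappa^8/8}.
\]
Under $r$, the vectors $X$ and $Y$ are independent, with some mass
functions $f$ and $g$. Therefore
\[
 \Aff(p,r)\leq\sum_{x,y}\sqrt{P(x,y)f(x)g(y)}
 \leq\sum_{x,y}\sqrt{P(x,y)}\,\frac{f(x)+g(y)}2=s.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:circuits}}
\begin{proof}
Let $q$ have size $M$, and write $q=\sum_i\omega_ir_i$ as in
Lemma~\ref{lem:mixture}. Subadditivity of the square root,
Lemma~\ref{lem:overlap} and $\sum_i\sqrt{\omega_i}\leq M$ give
\[
 1-\delta\leq\Aff(p,q)\leq\sum_i\sqrt{\omega_i}\,\Aff(p,r_i)
 \leq Me^{-\zeta\kappa^8L/32}.
\]

For the upper bound, let $D_i$ contain the edges within vertex row $i$
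and those joining it to row $i-1$. For spins $s,s'\in\{\pm1\}^L$ in rows
$i-1$ and $i$, define
\[
 q_0(s)=2^{-L},\qquad
 q_i(s')=2^{-L}\sum_sq_{i-1}(s)\prod_{e\in D_i}\{1+B_eh_e(u_e)\},
\]
where row $0$ is a dummy row with no edges. Then $p=\sum_sq_L(s)$
by~\eqref{eq:density}. For fixed $s,s'$, each factor in braces is a
nonnegative leaf on one new coordinate. The recursion is therefore a
circuit, with $O(L4^L)$ nodes for each of the $L$ rows.
\end{proof}

\end{document}
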